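# THE COST OF NOT OVERESTIMATING THE ORDERS OF AN ARFIMA PROCESS

Claude

*Autonomous unpublished manuscript*

Huang, Chan, Chen and Ing (2022) proved that BIC and a faster variant, RBIC, recover the orders of any fixed ARFIMA process. This paper determines how far such a guarantee can be made uniform. The orders have fixed bounds $P,Q\ge1$, the roots stay away from the unit circle, and the memory parameter lies in an arbitrary compact interval. For Gaussian errors, we show that if the probability of overestimating either order tends to zero uniformly, then the worst-case squared log-spectral error of the selected model is of larger order than $n^{-1/(P+Q)}$. Every such order is attainable. We also find the local rates and, when that probability decays at most polynomially and the memory parameter is interior, the exact minimax constant. For $P=Q=R$, penalty $\log n$, and a class of martingale difference errors with bounded fourth moments, the worst-case error of RBIC has exact order $(\log n/n)^{1/(2R)}$, whereas that of BIC has order at most $\log n/n$. A modification of RBIC removes this gap with no additional model fits.

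## 1. Introduction.

An order estimate is usually read in two ways. It names the model from which forecasts and the memory parameter will be computed, and it asserts that the reported AR and MA terms are really present. For a fixed process, consistency justifies both readings in large samples. We ask whether both can be justified uniformly over the parameter space of an autoregressive fractionally integrated moving average (ARFIMA) model.

The theory for a fixed process is well developed. Hannan (1980) and Hannan and Rissanen (1982) treated ARMA models, and Beran, Bhansali and Ocker (1998) treated fractional autoregressions. Huang, Chan, Chen and Ing (2022), hereafter HCCI, proved consistency of the Bayesian information criterion (BIC) for ARFIMA models with any real memory parameter and conditionally heteroscedastic errors. Their main obstacle was the *two-sided overfitted* candidate, in which both orders are too large and the parameters are not identified. More recently, Cai (2026) allowed growing order bounds for stationary ARFIMA processes, and Mendes (2026) covered growing nested families of non-identified regressions. All these results hold the true process fixed.

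Uniform results mostly concern nested or regression models. There, consistent selection inflates the worst-case risk $1/n$ by a divergent factor (Yang (2005), Leeb and Pötscher (2008)), but the factor can grow very slowly; see van der Pas and Grünwald (2018). We show that two-sided overfitted candidates make the cost of uniform protection against overestimation a power of $n$.

Fix $P,Q\ge1$, $0<\rho<1$ and $D=[L,U]$ with $L<U$, and put $N=P+Q$. Let $\mathcal A_p$ be the set of real polynomials $\prod_{i=1}^p(1-x_iz)$ with $|x_i|\le\rho$. We call the $x_i$, which may be zero, the *inverse roots*. Candidate $(p,q)$ has parameter space $\Theta_{pq}=\mathcal A_p\times\mathcal A_q\times D$, and $\Theta=\Theta_{PQ}$. Under $\eta=(a,b,d)\in\Theta$, the observations $y_1,\dots,y_n$ satisfy

$$\psi_\eta(B)y_t=\varepsilon_t,\qquad \psi_\eta(z)=(1-z)^d\,a(z)/b(z),\tag{1.1}$$

where $B$ is the backshift operator and, as in HCCI, $y_t=\varepsilon_t=0$ for $t\le0$. The orders $p(\eta)$ and $q(\eta)$ are the degrees of $a$ and $b$ after common factors are cancelled.

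Throughout, $\{\varepsilon_t\}_{t\ge1}$ is a martingale difference sequence whose law does not depend on $\eta$, and

$$E\varepsilon_t^2=\sigma^2>0,\qquad \sup_tE\varepsilon_t^4<\infty,\qquad \operatorname{var}\Big(\sum_{t=1}^n\varepsilon_t^2\Big)=O(n).\tag{1.2}$$

This covers the independent errors of HCCI and, by Minkowski's inequality, their conditionally heteroscedastic errors. *Gaussian errors* means i.i.d. $N(0,\sigma^2)$ errors.

Let $\varepsilon_t(\eta)=\psi_\eta(B)y_t$. The conditional-sum-of-squares (CSS) estimate $\hat\eta_{pq}$ minimizes $n^{-1}\sum_{t\le n}\varepsilon_t^2(\eta)$ over $\Theta_{pq}$, and $\hat\sigma^2_{pq}$ is the minimum. BIC minimizes

$$\phi(p,q)=n\log\hat\sigma_{pq}^2+(p+q)\lambda_n$$

over $p\le P$ and $q\le Q$. We always assume that $\lambda_n\to\infty$ and $\lambda_n/n\to0$.

Write $\|\cdot\|$ for the $\ell^2$ norm of the coefficients of a power series. Our loss is $h^2$, where

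$$h(\eta',\eta)=\|\log\psi_{\eta'}-\log\psi_\eta\|.$$

Thus $4\pi h^2$ is the integrated squared difference between the logarithms of the (pseudo) spectral densities. As $h\to0$, $h^2$ is equivalent to the relative excess one-step prediction variance $\|\psi_{\eta'}/\psi_\eta-1\|^2$; see Lemma 6.1.

A *rule* is any measurable choice of $(\hat p,\hat q)$ together with an estimate $\hat\eta\in\Theta_{\hat p\hat q}$. Its *overestimation probability* on $\mathcal N\subset\Theta$ is

$$\sup_{\eta\in\mathcal N}\mathbb P_\eta\{\hat p>p(\eta)\ \text{ or }\ \hat q>q(\eta)\}.\tag{1.3}$$

The rule is *conservative* on $\mathcal N$ if (1.3) tends to zero. Its orders are then lower confidence bounds, in the spirit of the one-sided inference of Donoho (1988). Our main goal is to find the smallest worst-case loss of a conservative rule.

The answer depends on how closely the AR and MA families touch. Their first-order agreement at white noise is classical, and explains why the score tests against them coincide (Godfrey (1978)). We determine the exact order of contact, at every point where two candidates meet in this way. The extremal directions are given by the polynomials of Butterworth (1930) and their unbalanced analogues. Exponents that depend on the number of superfluous parameters also occur for finite mixtures (Heinrich and Kahn (2018)). In that setting the slow rate concerns the mixing distribution. Here it concerns the spectrum itself.

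Section 2 gives the bounds for arbitrary rules, and Section 3 treats BIC and RBIC. Section 4 contains a numerical example and Section 5 some closing comments. The theorems are proved in Section 6, using two lemmas proved in Appendix A.

## 2. The Case of Arbitrary Selection Rules.

Fix $\eta_0=(a_0,b_0,d_0)\in\Theta$, with $a_0$ and $b_0$ coprime and of degrees $p_0$ and $q_0$. Put

$$k=(P-p_0)+(Q-q_0),\qquad \mathcal N=\{\eta\in\Theta:h(\eta,\eta_0)\le\gamma_0\}.$$

Here $\gamma_0>0$ is fixed and sufficiently small, depending on $\eta_0$. If $p_0=q_0=0$, any $\gamma_0>0$ is allowed. Hence the results below include the global case $\mathcal N=\Theta$, $k=P+Q$.

The lower bounds come from splitting a regular polygon into two arcs. For integers $\mu,\nu\ge1$, let $\kappa=\mu+\nu$ and $\omega_j=\exp\{\mathrm i\pi(2j-\mu-1)/\kappa\}$. Define

$$u(z)=\prod_{j=1}^{\mu}(1-\omega_jz),\qquad v(z)=\prod_{j=\mu+1}^{\kappa}(1-\omega_jz).$$

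The $\omega_j$ are the $\kappa$th roots of $(-1)^{\mu+1}$, and each arc is closed under conjugation. Therefore $u$ and $v$ are real, and

$$u(z)v(z)=1+(-1)^\mu z^\kappa,\qquad u(z)=1-\beta z+\cdots,\qquad \beta=\frac{\sin(\pi\mu/\kappa)}{\sin(\pi/\kappa)}.\tag{2.1}$$

For small $\tau$, the autoregression with polynomial $u(\tau z)$ and the moving average with polynomial $v(\tau z)$ are at distance about $\tau^\kappa$ from each other. Both are at distance of order $\tau$ from white noise. If the data cannot separate them, a conservative rule can report neither an AR term nor an MA term.

For the upper bounds, we test each order while leaving the other at its maximum:

$$\tilde p=\min\Big\{p:n\log\frac{\hat\sigma^2_{pQ}}{\hat\sigma^2_{PQ}}\le\lambda_n\Big\},\qquad \tilde q=\min\Big\{q:n\log\frac{\hat\sigma^2_{Pq}}{\hat\sigma^2_{PQ}}\le\lambda_n\Big\}.\tag{2.2}$$

The *marginal rule* reports $(\tilde p,\tilde q)$ and $\hat\eta_{\tilde p\tilde q}$. The difficulty is that $(\tilde p,Q)$ and $(P,\tilde q)$ may fit well while $(\tilde p,\tilde q)$ does not. Lemma 6.4 shows that (2.1) is the worst that can happen.

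**Theorem 2.1.** *Assume (1.1), (1.2), $p_0<P$ and $q_0<Q$.*

*(i) If the errors are Gaussian, every rule that is conservative on $\mathcal N$ satisfies*

$$\sup_{\eta\in\mathcal N}\mathbb P_\eta\{h^2(\hat\eta,\eta)>Mn^{-1/k}\}\to1\quad\text{for every }M>0.$$

*(ii) The marginal rule is conservative on $\Theta$ and selects the orders consistently at every $\eta\in\Theta$. For some $C<\infty$,*

$$\sup_{\eta\in\mathcal N}\mathbb P_\eta\{h^2(\hat\eta_{\tilde p\tilde q},\eta)>C(\lambda_n/n)^{1/k}\}\to0.$$

*If instead $p_0=P$ or $q_0=Q$, then (ii) holds with $1/k$ replaced by $1$.*

**Remark 2.1.** Since $\lambda_n$ may diverge arbitrarily slowly, the bounds match. For Gaussian errors, $p_0<P$ and $q_0<Q$, some conservative rule satisfies $\sup_{\mathcal N}\mathbb P_\eta(h^2>r_n)\to0$ if and only if $n^{1/k}r_n\to\infty$. The polynomial cost thus appears exactly at those $\eta_0$ for which a two-sided overfitted candidate exists. Part (i) remains true when $d_0$ and $\sigma^2$ are known.

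One might hope to escape the cost by tolerating a few superfluous terms. Call a rule *$s$-conservative* on $\mathcal N$ if

$$\sup_{\eta\in\mathcal N}\mathbb P_\eta\{\hat p\ge p(\eta)+s\ \text{ or }\ \hat q\ge q(\eta)+s\}\to0.$$

**Theorem 2.2.** *Assume (1.1) and (1.2). Let $1\le s\le\min(P-p_0,Q-q_0)$ be an integer, and put $\kappa=\lfloor(P-p_0)/s\rfloor+\lfloor(Q-q_0)/s\rfloor$.*

*(i) If the errors are Gaussian, every rule that is $s$-conservative on $\mathcal N$ satisfies the bound in Theorem 2.1(i) with $n^{-1/\kappa}$ in place of $n^{-1/k}$.*

*(ii) The CSS fit of orders $\min(\tilde p+s-1,P)$ and $\min(\tilde q+s-1,Q)$ is $s$-conservative on $\Theta$. It satisfies the bound in Theorem 2.1(ii) with $(\lambda_n/n)^{s/k}$ in place of $(\lambda_n/n)^{1/k}$.*

The two exponents agree when $s$ divides both $P-p_0$ and $Q-q_0$. The case $P=Q=s$ and $p_0=q_0=0$ is notable. For Gaussian errors, it shows that a rule whose loss is uniformly $O_p(n^{-1/2})$ must, with non-vanishing worst-case probability, assign the *largest available* order to a component that is absent.

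We next determine the constant. Let $D'\subset(L,U)$ be a compact interval of positive length, and let $\Theta'=\{\eta\in\Theta:d\in D'\}$. Put

$$\beta_*=\frac{\sin(\pi P/N)}{\sin(\pi/N)},\qquad J=\frac{\sum_{j>N}j^{-2}}{\sum_{j\ge N}j^{-2}}.$$

**Theorem 2.3.** *Assume (1.1) with Gaussian errors. Let $\alpha_n\to0$ with $\log(1/\alpha_n)=O(\log n)$, let $0<\epsilon<1$, and define*

$$r_n^*=\Big(1-\frac6{\pi^2}\Big)\beta_*^2\Big\{\frac{8\log(1/\alpha_n)}{Jn}\Big\}^{1/(P+Q)}.$$

*(i) Every rule with overestimation probability at most $\alpha_n$ on $\Theta'$ satisfies $\sup_{\Theta'}\mathbb P_\eta\{h^2(\hat\eta,\eta)>(1-\epsilon)r_n^*\}\to1$.*

*(ii) The marginal rule with $\lambda_n=(2+\epsilon)\log(1/\alpha_n)$ has overestimation probability at most $\alpha_n$ on $\Theta$ for all large $n$. It satisfies $\sup_{\Theta'}\mathbb P_\eta\{h^2(\hat\eta_{\tilde p\tilde q},\eta)>(1+\epsilon)r_n^*\}\to0$.*

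## 3. The Case of BIC and RBIC.

In this section $P=Q=R$. To avoid fitting all $(R+1)^2$ candidates, HCCI build on Hannan and Rissanen (1982) and propose the following search, called RBIC:

$$\hat r=\arg\min_{r\le R}\phi(r,r),\qquad \hat p=\arg\min_{p\le\hat r}\phi(p,\hat r),\qquad \hat q=\arg\min_{q\le\hat r}\phi(\hat r,q).$$

For a fixed process, RBIC and BIC agree with probability tending to one, and HCCI report simulations for RBIC only. However, RBIC never checks that the final pair $(\hat p,\hat q)$ fits the data. The next theorem measures the consequence. Both rules use the CSS estimate in the selected model.

**Theorem 3.1.** *Assume (1.1), (1.2), $P=Q=R$ and $p_0,q_0<R$, so that $k=2R-p_0-q_0$. There are constants $0<c<C<\infty$ for which the following hold.*

*(i) BIC satisfies $\sup_\Theta\mathbb P_\eta\{h^2(\hat\eta,\eta)>C\lambda_n/n\}\to0$.*

*(ii) RBIC satisfies $\sup_{\mathcal N}\mathbb P_\eta\{h^2(\hat\eta,\eta)>C(\lambda_n/n)^{1/k}\}\to0$.*

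*(iii) There are $\eta_n\to\eta_0$, all with memory parameter $d_0$, such that RBIC satisfies*

$$\mathbb P_{\eta_n}\{(\hat p,\hat q)=(p_0,q_0),\ h^2(\hat\eta,\eta_n)\ge c(\lambda_n/n)^{1/k}\}\to1.$$

*If also $p_0=q_0=0$ and $L<d_0<U$, then under $\eta_n$ its estimate of the memory parameter obeys*

$$\hat d-d_0=\frac{6+o_p(1)}{\pi^2\sin\{\pi/(2R)\}}\Big(\frac{\lambda_n}{4n}\Big)^{1/(4R)}.$$

*(iv) If $R\ge2$, the overestimation probability of RBIC on $\Theta$ tends to one.*

Thus, for $R\ge2$, RBIC pays the cost of a conservative rule without being one. With the choices $R=4$ and $\lambda_n=\log n$ used by HCCI, its worst-case loss has order $(\log n/n)^{1/8}$. Taking $d_0=0$ gives short-memory autoregressions for which RBIC selects pure fractional noise, with a positive $\hat d$ of order $(\log n/n)^{1/16}$.

By (i) and Lemma 6.1, the error in $\hat d$ after BIC is uniformly $O_p\{(\log n/n)^{1/2}\}$. On the other hand, (i) and Theorem 2.1 imply that BIC with this penalty is not conservative for Gaussian errors.

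The loss of RBIC can be repaired at no computational cost.

**Corollary 3.1.** *Assume (1.1), (1.2) and $P=Q=R$. Among all pairs at which RBIC evaluates $\phi$, report one with the smallest value of $\phi$. This rule selects the orders consistently at every $\eta\in\Theta$ and satisfies the bound in Theorem 3.1(i).*

## 4. A Numerical Example.

The lower bound is substantial at realistic sample sizes. Let $P=Q=4$, $\rho\ge1/3$ and $0\in D$, and suppose the errors are Gaussian. Take $\mu=\nu=4$ in (2.1). The parameter $\eta=(u(z/3),1,0)$ is, to three decimals, the autoregression

$$y_t=0.871y_{t-1}-0.379y_{t-2}+0.097y_{t-3}-0.012y_{t-4}+\varepsilon_t.$$

Its characteristic roots all have modulus $3$. The best ARFIMA$(0,d,0)$ approximation has loss about $0.30$, even when $d$ is unrestricted.

The moving average $\eta'=(1,v(z/3),0)$ satisfies $\psi_\eta/\psi_{\eta'}=1+3^{-8}z^8$. By (6.2) below and Pinsker's inequality, the total variation distance between the two laws is at most $3^{-8}\sqrt n/2$. Hence every rule with overestimation probability at most $0.05$ on $\Theta$ satisfies

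$$\mathbb P_\eta\{(\hat p,\hat q)=(0,0)\}\ge0.9-3^{-8}\sqrt n/2.$$

With one million observations, this probability still exceeds $0.82$.

## 5. Concluding Remarks.

HCCI showed that two-sided overfitted candidates do not disturb order selection for a fixed process, and nothing here contradicts their theorems. Uniformly, the same candidates force a choice between trustworthy orders and a nearly parametric loss. The marginal rule is optimal for the first aim, and BIC or the repaired RBIC achieves the second.

Two restrictions remain. We have not closed the gap in Theorem 2.2 when $s$ fails to divide $P-p_0$ or $Q-q_0$. Our upper bounds also use the particular compact sets $\mathcal A_p$, which are closed under deleting real factors, whereas HCCI allow general compact sets.

## 6. Proofs.

The constants $c,C>0$ may change from line to line. They do not depend on $n$, on $\eta$, or on the small parameters $\tau$ and $\zeta$ below. We take $\sigma=1$ without loss of generality. For a power series $F=\sum F_iz^i$, let $[F]_{\ge m}=\sum_{i\ge m}F_iz^i$. Put $h_{pq}(\eta)=\min_{\eta'\in\Theta_{pq}}h(\eta',\eta)$, with indices above $P$ or $Q$ read as $P$ or $Q$. Finally, let $k_0=p_0+q_0$.

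### 6.1. Reduction to distances.

For $\eta=(a,b,d)$ and $\eta'=(a',b',d')$ in $\Theta$, write $h=h(\eta',\eta)$ and

$$\delta=d'-d,\qquad \Delta=\|a'b-ab'\|+|\delta|,\qquad g=\psi_{\eta'}/\psi_\eta-1.$$

The use of the polynomial $a'b-ab'$ goes back to Hannan (1980). Define

$$T_n(\eta',\eta)=n\log\frac{\sum_{t\le n}\{\varepsilon_t+g(B)\varepsilon_t\}^2}{\sum_{t\le n}\varepsilon_t^2}.$$

**Lemma 6.1.** *Uniformly in $\eta,\eta'\in\Theta$, we have $c\Delta\le h\le C\Delta$, and $\|g\|=h+O(h^2)$ as $h\to0$. If $\delta\ge-1/8$, then for $m\ge1$,*

$$c\Delta\le\|g\|\le C\Delta,\qquad |g_m|\le C\Delta m^{-7/8},\qquad |g_m-g_{m+1}|\le C\Delta m^{-15/8}.$$

**Lemma 6.2.** *Assume (1.2). Let $\epsilon>0$, $t_n\to\infty$ and $t_n/n\to0$. With probability tending to one, the following hold simultaneously for all $\eta,\eta'\in\Theta$:*

*(a) $T_n\ge-\epsilon t_n$;*

*(b) $T_n\le t_n$ implies $nh^2\le(1+\epsilon)t_n$;*

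*(c) $nh^2\le t_n$ implies $T_n\le(1+\epsilon)t_n$.*

*If the errors are Gaussian and $t_n=O(\log n)$, then for all large $n$,*

*(d) $\mathbb P\{\inf_{\eta,\eta'}T_n<-t_n\}\le\exp\{-(1-\epsilon)t_n/2\}$.*

These events involve only the errors, so all conclusions drawn from them are uniform in the true parameter. We work on finitely many such events without further mention.

When $\eta$ generates the data, put $T_{pq}=T_n(\hat\eta_{pq},\eta)=\min_{\Theta_{pq}}T_n(\cdot,\eta)$. Then $n\log\hat\sigma^2_{pq}-T_{pq}$ does not depend on $(p,q)$. Also $T_{pq}\le0$ whenever $p\ge p(\eta)$ and $q\ge q(\eta)$. Parts (c) and (b) give

$$nh_{pq}^2(\eta)\le t_n\quad\Longrightarrow\quad nh^2(\hat\eta_{pq},\eta)\le(1+\epsilon)^2t_n.\tag{6.1}$$

The map from observations to residuals has unit Jacobian. For Gaussian errors, the likelihood ratio and the Kullback–Leibler divergence therefore satisfy

$$\log\frac{d\mathbb P_\eta}{d\mathbb P_{\eta'}}=\frac12\sum_{t\le n}\{\varepsilon_t^2(\eta')-\varepsilon_t^2(\eta)\},\qquad \mathrm{KL}(\mathbb P_\eta\,\|\,\mathbb P_{\eta'})\le\frac n2\|g\|^2.\tag{6.2}$$

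### 6.2. The order of contact between candidates.

**Lemma 6.3.** *Let $F=\prod_{i=1}^M(1-x_iz)$ with $1\ge|x_1|\ge\dots\ge|x_M|$. For $0\le l\le m\le M$ and $m\ge1$,*

$$\|[F]_{\ge m}\|\ge c_M|x_l|^l|x_m|^{M-l},$$

*where $c_M>0$ depends only on $M$, and $|x_0|^0=1$.*

PROOF. We may assume $x_m\ne0$. Put $\theta=2^{-M-1}$ and $x_{M+1}=0$. Let $i$ be the first index with $i\ge m$ and $|x_{i+1}|\le\theta|x_i|$. Then $|x_j|\ge\theta^M|x_m|$ for all $j\le i$.

Up to sign, $F_i$ is the sum of $x_1\cdots x_i$ and fewer than $2^M$ other products. Each of these has modulus at most $\theta|x_1\cdots x_i|$. Hence

$$|F_i|\ge\tfrac12|x_1\cdots x_i|\ge\tfrac12|x_l|^l(\theta^M|x_m|)^{M-l}.\qquad\square$$

The roots of $\eta_0$ persist nearby. Precisely, there is $\gamma>0$ such that, for $\eta'=(a',b',d')\in\Theta$,

$$h(\eta',\eta_0)\le\gamma\ \Longrightarrow\ a'\text{ has at least }p_0,\text{ and }b'\text{ at least }q_0,\text{ inverse roots of modulus}\ge\gamma.\tag{6.3}$$

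Indeed, if $h(\eta',\eta_0)\to0$ along a sequence, every limit point satisfies $a'b_0=a_0b'$. By coprimality, $a_0$ divides the limit of $a'$ and $b_0$ divides the limit of $b'$. Now (6.3) follows from compactness and the continuity of roots. We require $\gamma_0\le\gamma/2$. When $k_0=0$, (6.3) is vacuous and $\gamma_0$ is unrestricted.

**Lemma 6.4.** *Let $\eta\in\mathcal N$, and suppose that $h_{pQ}(\eta)\le\zeta$ and $h_{Pq}(\eta)\le\zeta$, with $\zeta$ sufficiently small. Then $p\ge p_0$ and $q\ge q_0$. If $p=P$ or $q=Q$, then $h_{pq}(\eta)\le\zeta$. Otherwise, for $1\le s\le k$,*

$$h_{p+s-1,\,q+s-1}(\eta)\le C\zeta^{s/k}.$$

PROOF. Choose $\eta_1=(a_1,b_1,d_1)\in\Theta_{pQ}$ and $\eta_2=(a_2,b_2,d_2)\in\Theta_{Pq}$ within distance $\zeta$ of $\eta$. Applying (6.3) to both gives $p\ge p_0$ and $q\ge q_0$. The second assertion is trivial, so assume $p<P$ and $q<Q$.

Let $x_1,\dots,x_N$ be the inverse roots of $F=a_2b_1$, in order of decreasing modulus, and put $m=p+q+1$. Since $\deg(a_1b_2)<m$, Lemma 6.1 gives

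$$\|[F]_{\ge m}\|\le\|F-a_1b_2\|\le C\zeta.\tag{6.4}$$

If $k_0\ge1$, then $|x_{k_0}|\ge\gamma$ by (6.3). Lemma 6.3 with $l=k_0$ therefore yields $|x_m|\le C\zeta^{1/k}$.

At most $p+q$ inverse roots of $F$ exceed $|x_m|$ in modulus. So either $b_1$ has at most $q$ of them, or $a_2$ has at most $p$ of them.

In the first case, write $b_1=b^+b^-$, where $b^+$ collects these roots. Both factors are real, and the $i$th coefficient of $b^-$ is $O(|x_m|^i)$. Truncate $b^-$ after degree $s-1$. This changes it by $O(|x_m|^s)$. The inverse roots of the truncation are $O(|x_m|)$, hence of modulus at most $\rho$. The modified $\eta_1$ thus lies in $\Theta_{p,\min(q+s-1,Q)}$.

In the second case, modify $a_2$ in the same way. In both cases Lemma 6.1 gives

$$h_{p+s-1,\,q+s-1}(\eta)\le\zeta+C|x_m|^s,\tag{6.5}$$

which proves the lemma. $\square$

For the converse, let $s$ be as in Theorem 2.2. Take $\mu=\lfloor(P-p_0)/s\rfloor$ and $\nu=\lfloor(Q-q_0)/s\rfloor$ in (2.1), and define

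$$\eta_\tau=(a_0\,u(\tau z^s),\ b_0,\ d_0),\qquad \eta_\tau'=(a_0,\ b_0\,v(\tau z^s),\ d_0).$$

For small $\tau>0$, both lie in $\Theta$ and are within $O(\tau)$ of $\eta_0$. Moreover,

$$q(\eta_\tau)\le q_0,\qquad p(\eta'_\tau)\le p_0,\qquad \psi_{\eta_\tau}/\psi_{\eta_\tau'}=1\pm\tau^\kappa z^{s\kappa}.\tag{6.6}$$

**Lemma 6.5.** *For small $\tau$, we have $h_{p_0+s-1,\,q_0+s-1}(\eta_\tau)\ge c\tau$. If $s=1$ and $P=Q=R$, then also $h_{R-1,R-1}(\eta_\tau)\ge c\tau^{k-1}$.*

PROOF. In either case, let $(a',b',d')$ attain the minimum. The candidate model contains $\eta_0$, so this point is within $O(\tau)$ of $\eta_0$. Put $G=a_0b'$. By (6.3) and Lemma 6.3,

$$\|[G]_{\ge k_0}\|\ge c.$$

For $k_0=0$ this holds because $G(0)=1$. By Lemma 6.1, it suffices to bound from below the norm of

$$E=G\,u(\tau z^s)-a'b_0.$$

In the first case, $G$ and $a'b_0$ have degree less than $k_0+s$. Hence

$$[E]_{\ge k_0+s}=-\beta\tau z^s[G]_{\ge k_0}+O(\tau^2),$$

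and $\|E\|\ge c\tau$.

In the second case, (2.1) gives

$$E\,v(\tau z)=G\,(1\pm\tau^kz^k)-a'b_0\,v(\tau z).$$

The polynomials $E$, $G$ and $a'b_0v(\tau z)$ all have degree less than $2R=k+k_0$. Consequently,

$$\big[E\{v(\tau z)-1\}\big]_{\ge2R}=\pm\tau^kz^k[G]_{\ge k_0}.$$

Taking norms yields $C\tau\|E\|\ge c\tau^k$. $\square$

### 6.3. Proofs of Theorems 2.1 and 2.2.

We treat general $s$. The bounds in Theorem 2.1 correspond to $s=1$, for which $\kappa=k$.

*Lower bound.* Let $\alpha_n\to0$ be a positive upper bound for the probability in the definition of an $s$-conservative rule. Set $\tau=M'n^{-1/(2\kappa)}$, with $M'$ fixed. By (6.6),

$$\mathbb P_{\eta_\tau}(\hat q\ge q_0+s)\le\alpha_n,\qquad \mathbb P_{\eta_\tau'}(\hat p\ge p_0+s)\le\alpha_n.$$

By (6.2) and (6.6), $\mathrm{KL}(\mathbb P_{\eta_\tau}\|\mathbb P_{\eta'_\tau})\le n\tau^{2\kappa}=O(1)$ for large $n$. For any event $A$, the data-processing inequality gives

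$$\mathbb P(A)\log\{1/\mathbb P'(A)\}\le\mathrm{KL}(\mathbb P\|\mathbb P')+\log2.$$

Hence $\mathbb P_{\eta_\tau}(\hat p\ge p_0+s)\to0$. Under $\eta_\tau$, we conclude that $\hat\eta\in\Theta_{p_0+s-1,q_0+s-1}$ with probability tending to one. Lemma 6.5 then gives $h^2(\hat\eta,\eta_\tau)\ge cM'^2n^{-1/\kappa}$, and $M'$ is arbitrary.

*Upper bound.* We have $T_{p(\eta)Q}\le0$ and $T_{Pq(\eta)}\le0$. Therefore

$$\{\tilde p>p(\eta)\ \text{ or }\ \tilde q>q(\eta)\}\subset\{T_{PQ}<-\lambda_n\}.\tag{6.7}$$

By Lemma 6.2(a), the marginal rule is conservative on $\Theta$. Its enlargement by $s-1$ is then $s$-conservative.

Since $T_{PQ}\le0$, definition (2.2) implies $T_{\tilde pQ}\le\lambda_n$ and $T_{P\tilde q}\le\lambda_n$. By Lemma 6.2(b), for any fixed $\epsilon'>0$,

$$\max\{h^2_{\tilde pQ}(\eta),\,h^2_{P\tilde q}(\eta)\}\le(1+\epsilon')\lambda_n/n.\tag{6.8}$$

Lemma 6.4 and (6.1) now give the stated loss bounds. If $p_0=P$ or $q_0=Q$, Lemma 6.4 forces $\tilde p=P$ or $\tilde q=Q$, which gives the exponent $1$.

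Finally, fix $\eta$. Then $h_{pQ}(\eta)>0$ for $p<p(\eta)$, and $h_{Pq}(\eta)>0$ for $q<q(\eta)$. Thus (6.8) excludes underestimation, and consistency follows. $\square$

### 6.4. Proof of Theorem 2.3.

Put $S=\sum_{j\ge N}j^{-2}$. We use two orthogonal projections. For real $\theta$,

$$\min_\delta\|\theta z+\delta\log(1-z)\|^2=(1-6/\pi^2)\theta^2,\quad\text{attained at }\delta=6\theta/\pi^2,\tag{6.9}$$

$$\min_\delta\|\theta z^N+\delta[\log(1-z)]_{\ge N}\|^2=J\theta^2,\quad\text{attained at }\delta=\theta/(NS).\tag{6.10}$$

Write $\Lambda_n=\log(1/\alpha_n)$.

*Part (i).* Define $\tau>0$ by $\tau^{2N}=8(1-\epsilon)\Lambda_n/(Jn)$. Put $\theta=(-1)^P\tau^N$, $\delta=\theta/(NS)$ and

$$F(z)=1+\delta\sum_{j=1}^{N-1}z^j/j+\theta z^N.$$

By (6.10), $\|\delta\log(1-z)+F-1\|^2=J\tau^{2N}$.

Take $\mu=P$ and $\nu=Q$ in (2.1). Then $F(z/\tau)\to u(z)v(z)$, and the limit has simple zeros. For large $n$ we can therefore factor $F=ab$, with real polynomials of degrees $P$ and $Q$ such that $a(0)=b(0)=1$, $a(z/\tau)\to u(z)$ and $b(z/\tau)\to v(z)$.

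With $d_0$ interior to $D'$, define

$$\eta_1=(a,1,d_0+\delta/2),\qquad \eta_2=(1,b,d_0-\delta/2),\qquad \eta_3=\Big(\frac{1+a}2,\frac{1+b}2,d_0\Big).$$

All their inverse roots are $O(\tau)$, so these points lie in $\Theta'$ for large $n$. Direct calculation gives

$$\frac{\psi_{\eta_1}}{\psi_{\eta_3}}=(1-z)^{\delta/2}\Big(1+\frac{F-1}{1+a}\Big),\qquad \frac{\psi_{\eta_3}}{\psi_{\eta_2}}=(1-z)^{\delta/2}\Big(1+\frac{F-1}{1+b}\Big).$$

Since $a,b\to1$, it follows that for $i=1,2$,

$$nh^2(\eta_i,\eta_3)\sim nJ\tau^{2N}/4=2(1-\epsilon)\Lambda_n.$$

Under $\eta_3$, the log-likelihood ratio $\log(d\mathbb P_{\eta_3}/d\mathbb P_{\eta_i})$ equals $\frac12(e^{T_n/n}-1)\sum_{t\le n}\varepsilon_t^2$, where $T_n=T_n(\eta_i,\eta_3)$. By Lemma 6.2(c), it is at most $(1-\epsilon/2)\Lambda_n$ with probability tending to one. Thus $\mathbb P_{\eta_i}(A)\le\alpha_n$ implies $\mathbb P_{\eta_3}(A)\le\alpha_n^{\epsilon/2}+o(1)$.

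Apply this to $\{\hat q>0\}$ with $i=1$, and to $\{\hat p>0\}$ with $i=2$. We obtain $\mathbb P_{\eta_3}(\hat\eta\in\Theta_{00})\to1$. Since $\log\psi_{\eta_3}=d_0\log(1-z)-\beta_*\tau z+o(\tau)$, (6.9) gives

$$h_{00}^2(\eta_3)\sim(1-6/\pi^2)\beta_*^2\tau^2=(1-\epsilon)^{1/N}r_n^*.$$

As $N\ge2$, this proves (i).

*Part (ii).* The bound on the overestimation probability follows from (6.7) and Lemma 6.2(d). For the loss, in view of (6.8) and (6.1), it suffices to prove the following sharp form of Lemma 6.4. If $\zeta\to0$, $\eta\in\Theta'$ and $\max\{h_{pQ}(\eta),h_{Pq}(\eta)\}\le\zeta$, then uniformly

$$h^2_{pq}(\eta)\le\{1+o(1)\}(1-6/\pi^2)\beta_*^2(4\zeta^2/J)^{1/N}.\tag{6.11}$$

We argue along subsequences with $(p,q)$ fixed. Put $\tau=\zeta^{1/N}$. If $p=P$ or $q=Q$, then $h_{pq}(\eta)\le\zeta=o(\tau)$. Otherwise, use the notation of the proof of Lemma 6.4, with $k_0=0$. After passing to a further subsequence, one of three cases holds.

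*Case 1: $p+q\ge1$ and $|x_1|/\tau\to\infty$.* By (6.4) and Lemma 6.3 with $l=1$, we have $|x_1||x_m|^{N-1}\le C\tau^N$. Hence $|x_m|=o(\tau)$, and (6.5) gives $h_{pq}(\eta)=o(\tau)$.

*Case 2: $p+q\ge1$ and $|x_1|=O(\tau)$.* By (6.4), the $i$th coefficient of $a_1b_2$ is $O(\tau^i)$, so its inverse roots are also $O(\tau)$. Thus $\log(a_1/b_1)=\theta z+O(\tau^2)$ for some real $\theta=O(\tau)$. Both $1+\theta z$ and $1/(1-\theta z)$ have this logarithm up to $O(\tau^2)$, and model $(p,q)$ contains one of them. Again $h_{pq}(\eta)=o(\tau)$.

*Case 3: $p=q=0$.* Now $a_1=b_2=1$ and $\|F-1\|\le C\zeta$. By (6.10),

$$2\zeta\ge h(\eta_1,\eta_2)=\|(d_2-d_1)\log(1-z)+F-1\|+O(\zeta^2)\ge J^{1/2}|F_N|+O(\zeta^2).$$

Along a subsequence, therefore, $F(z/\tau)\to1+fz^N$ with $|f|\le2J^{-1/2}$. The numbers $x_i/\tau$ converge to the vertices of a regular $N$-gon of radius $|f|^{1/N}$.

A sum of $P$ distinct vertices has modulus at most $\beta_*|f|^{1/N}$. To see this, project on the direction of the sum. The $P$ largest projections belong to consecutive vertices, whose sum has exactly that modulus.

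Since $P$ of the $x_i$ are the inverse roots of $a_2$, we get

$$\log a_2=\theta z+O(\tau^2),\qquad \theta^2\le\{1+o(1)\}\beta_*^2(4\zeta^2/J)^{1/N}.$$

Apply (6.9) to $\eta_2$. The minimizing memory parameter is within $O(\tau)$ of $D'$, so it lies in $D$. Because $h(\eta_2,\eta)=o(\tau)$, (6.11) follows. $\square$

### 6.5. Proofs of Theorem 3.1 and Corollary 3.1.

*Part (i).* Any pair with $\phi(p,q)\le\phi(R,R)$ has $T_{pq}\le2R\lambda_n$. Apply Lemma 6.2(b).

*Part (ii).* The first step of RBIC gives $T_{\hat r\hat r}\le2R\lambda_n$. The second then gives $T_{\hat p\hat r}\le3R\lambda_n$ and $T_{\hat r\hat q}\le3R\lambda_n$. By Lemma 6.2(b), both $h^2_{\hat pR}(\eta)$ and $h^2_{R\hat q}(\eta)$ are at most $C\lambda_n/n$. Now use Lemma 6.4 and (6.1).

*Part (iii).* Let $\eta_n=\eta_\tau$ with $s=1$ and $\tau^{2k}=\lambda_n/(4n)$. By Lemma 6.5,

$$nh^2_{rr}(\eta_n)/\lambda_n\ge c\tau^{-2}\to\infty\qquad(r<R).$$

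In addition, $h_{pR}(\eta_n)$ for $p<p_0$ and $h_{Rq}(\eta_n)$ for $q<q_0$ stay bounded away from zero. By Lemma 6.2(b), each of these pairs has $T$-value above $3R\lambda_n$, and hence a larger value of $\phi$ than $(R,R)$. Thus $\hat r=R$, $\hat p\ge p_0$ and $\hat q\ge q_0$.

By (6.6), $nh^2(\eta'_\tau,\eta_\tau)\sim\lambda_n/4$. Since $\eta'_\tau\in\Theta_{p_0R}$, Lemma 6.2(c) gives $T_{p_0R}\le\lambda_n/2$. Also $T_{Rq_0}\le0$, and every $T_{pq}$ exceeds $-\lambda_n/2$ by Lemma 6.2(a). No additional term can therefore recover its penalty, so $(\hat p,\hat q)=(p_0,q_0)$. Lemma 6.5 gives $h^2(\hat\eta,\eta_n)\ge c\tau^2$, as claimed.

Suppose now that $p_0=q_0=0$ and $L<d_0<U$. Let $d^*$ be the memory parameter attaining $h_{00}(\eta_n)$. By (6.9),

$$d^*-d_0=6\beta\tau/\pi^2+O(\tau^2),\qquad \beta=1/\sin\{\pi/(2R)\}.$$

Pythagoras' theorem gives

$$h^2(\hat\eta_{00},\eta_n)=h_{00}^2(\eta_n)+(\pi^2/6)(\hat d-d^*)^2.$$

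Applying (6.1) with $t_n=nh^2_{00}(\eta_n)$, which has order $n\tau^2$, shows that $\hat d-d^*=o_p(\tau)$.

*Part (iv).* Let $\tau=(\lambda_n/n)^{1/5}$ and $\eta_n=(1,\,1+\tau z+\tau^2z^2/2,\,d_0)$. Comparison with $(1-\tau z/2,\,1+\tau z/2,\,d_0)$ gives $h_{11}(\eta_n)=O(\tau^3)$. Lemma 6.1 gives $h_{00}(\eta_n)\ge h_{01}(\eta_n)\ge c\tau^2$.

Since $n\tau^6=o(\lambda_n)$ and $n\tau^4/\lambda_n\to\infty$, Lemma 6.2 yields $\hat r=1$ and $\hat p=1$ with probability tending to one. But $p(\eta_n)=0$.

*Corollary 3.1.* RBIC always evaluates $\phi(R,R)$, so the proof of part (i) applies. For fixed $\eta$, Lemma 6.2(a) and (b) show that, with probability tending to one, $\hat r=\max\{p(\eta),q(\eta)\}$ and the true pair is the unique minimizer of $\phi$. That pair is then among those evaluated in the second step. $\square$

## APPENDIX A: PROOFS OF LEMMAS 6.1 AND 6.2

PROOF OF LEMMA 6.1. Put $\chi=a'b/(ab')$, so that

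$$g=(\chi-1)+\{(1-z)^\delta-1\}\chi.$$

Fix $\rho_1\in(\rho,1)$. The $m$th coefficients of $\chi$ and $\chi-1$ are $O(\rho_1^m)$ and $O(\Delta\rho_1^m)$, respectively.

The $m$th coefficient of $(1-z)^x$ is $\prod_{i=1}^m\{1-(1+x)/i\}$. Apply this with $x=\delta$ and $x=1+\delta$, where $\delta\ge-1/8$. The coefficients of $(1-z)^\delta-1$ are then $O(|\delta|m^{-7/8})$, and those of $(1-z)\{(1-z)^\delta-1\}$ are $O(|\delta|m^{-15/8})$. Convolution with a geometrically decaying sequence preserves these bounds. This proves the two coefficient estimates and $\|g\|\le C\Delta$.

For the reverse inequality, let $K_\delta=\{(1-z)^\delta-1\}/\delta$, with $K_0=\log(1-z)$. Then

$$ab'g=(a'b-ab')+\delta\,a'b\,K_\delta.$$

For $-1/8\le\delta\le1/2$, the function $K_\delta$ is not rational. Hence $\|[a'bK_\delta]_{\ge N+1}\|$ is positive. It is lower semicontinuous on a compact parameter set, and so is bounded away from zero. It follows that $|\delta|\le C\|g\|$, and then that $\|a'b-ab'\|\le C\|g\|$. For $\delta\ge1/2$ we have $g\ne0$, so $\|g\|\ge c$ by the same compactness argument.

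For small $\Delta$, we have $\log\chi=\chi-1+O(\Delta^2)$ uniformly on the unit circle. Also $(1-z)^\delta=1+\delta\log(1-z)+O(\delta^2)$ in $L^2$ of the circle. Thus

$$\|g-\{\delta\log(1-z)+\log\chi\}\|=O(\Delta^2).$$

The series in braces has norm $h$. This proves the remaining claims for small $\Delta$. When $\Delta$ is bounded away from zero, $h$ is continuous and positive on a compact set, which completes the proof. $\square$

PROOF OF LEMMA 6.2. As in Hualde and Robinson (2011), we split the range of $\delta$ and use summation by parts. Normalizing the score by the distance from the true model follows Dacunha-Castelle and Gassiat (1999).

*Step 1: quadratic terms.* Define

$$\hat\gamma_{ij}=\frac1n\sum_{t\le n}\varepsilon_{t-i}\varepsilon_{t-j},\qquad W_n=\sum_{i,j\ge0}\frac{|\hat\gamma_{ij}-1_{\{i=j\}}|}{\{(i+1)(j+1)\}^{4/5}}.$$

For $i\ne j$, $\hat\gamma_{ij}$ is an average of martingale differences. Its $L^2$ norm is $O(n^{-1/2})$, and it vanishes if $\max(i,j)\ge n$. By (1.2), the $L^2$ norm of $\hat\gamma_{ii}-1$ is at most $Cn^{-1/2}+\min(i/n,1)$. Hence $W_n=O(n^{-1/10})$ in $L^2$. For Gaussian errors, Burkholder's inequality gives the same bound in every $L^r$, $r<\infty$.

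Put $V_n(f)=n^{-1}\sum_{t\le n}\{f(B)\varepsilon_t\}^2$. Then

$$|f_i|\le M(i+1)^{-4/5}\text{ for all }i\quad\Longrightarrow\quad\big|V_n(f)-\|f\|^2\big|\le M^2W_n.\tag{A.1}$$

*Step 2: linear terms.* For $f(0)=0$, let $Z_n(f)=n^{-1/2}\sum_{t\le n}\varepsilon_tf(B)\varepsilon_t$. Let $\xi_n$ be the supremum of $|Z_n(g)|/\|g\|$ over all $g\ne0$ with $\delta\ge-1/8$.

Put $e_m=m^{-1/2}(z+\dots+z^m)$. Summation by parts and Lemma 6.1 give

$$g/\|g\|=\sum_{m\ge1}\theta_me_m,\qquad|\theta_m|\le Cm^{-11/8}.\tag{A.2}$$

By Burkholder's inequality, $e_m(B)\varepsilon_t$ is bounded in $L^4$, uniformly in $m$ and $t$. Orthogonality of martingale differences and the Cauchy–Schwarz inequality then give $EZ_n^2(e_m)\le C$. Therefore $\xi_n=O_p(1)$. Since $Z_n(g)=\sqrt n\sum_mg_m\hat\gamma_{0m}$, we also have $\xi_n\le C\sqrt n\,W_n$.

*Step 3: the range $\delta\ge-1/8$.* Here $T_n=n\log(1+X/\hat\gamma_{00})$, where $X=V_n(g)+2n^{-1/2}Z_n(g)$. By (A.1) and Lemma 6.1,

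$$\big|X-\|g\|^2\big|\le CW_n\|g\|^2+2n^{-1/2}\xi_n\|g\|.\tag{A.3}$$

Work on $\{W_n\le w\}$, with $w$ small. Then $|\hat\gamma_{00}-1|\le w$, $\xi_n^2/n\le Cw^2$ and $X\ge\|g\|^2/4-2\xi_n^2/n$. For bounded $x\ge0$ and $0\le x'\le1/2$,

$$\log(1+x-x')\ge\log(1+x)+\log(1-x')\ge cx-2x'.$$

Consequently,

$$T_n\ge cnh^2-C\xi_n^2.\tag{A.4}$$

When $h$ and $w$ are small, $T_n$ is $nX$ times a factor close to one, and $\|g\|$ is $h$ times a factor close to one. By (A.3), for each $\epsilon'>0$ there are thus $h_0,w>0$ such that on $\{W_n\le w\}$,

$$|T_n-nh^2|\le\epsilon'nh^2+2(1+\epsilon')\sqrt n\,h\,\xi_n\qquad\text{whenever }h\le h_0.\tag{A.5}$$

By Lemma 6.1, we may assume that $h\le h_0$ forces $\delta\ge-1/8$.

*Step 4: the range $\delta<-1/8$.* We show that (A.4) still holds. For $0<r<1$, define

$$H(z)=\Big(\frac{1+r}2\cdot\frac{1-z}{1-rz}\Big)^{-\delta}.$$

Then $|H|\le1$ on the unit disc. By causality and Parseval's identity, applying $H(B)$ cannot increase the sum of squares of the first $n$ terms of a sequence. With $f=(1-rz)^\delta\chi$, this gives

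$$V_n(1+g)\ge\Big(\frac{1+r}2\Big)^{2(U-L)}V_n(f).$$

The functions $\chi$ are uniformly bounded below by a positive constant on $[0,1]$. Choose $x_0\in(0,1)$ so that $(1-x_0^2)^{-1/8}\chi(x_0)\ge2$ for all $\chi$. For $r\ge x_0$ we have $f(x_0)\ge2$, so the Cauchy–Schwarz inequality gives

$$\|f\|^2=1+\|f-1\|^2\ge2-x_0^2.$$

Fix $r\ge x_0$ so close to one that $\{(1+r)/2\}^{2(U-L)}(2-x_0^2)>1$. The coefficients of $f$ then decay geometrically, uniformly in the parameters. By (A.1), $V_n(1+g)\ge1+c$ when $w$ is small. Hence $T_n\ge cn$, and (A.4) follows because $h$ is bounded.

*Step 5: parts (a)–(c).* We have $\mathbb P(W_n\le w)\to1$ and $\xi_n^2=o_p(t_n)$. Part (a) follows from (A.4), and part (c) from (A.5). For (b), (A.4) first gives $nh^2\le Ct_n$. Then (A.5), with $\epsilon'$ small, gives the claim.

*Step 6: part (d).* For Gaussian errors and $f(0)=0$, the variable $\exp\{\theta Z_n(f)-\theta^2V_n(f)/2\}$ has mean one for every real $\theta$. Hence

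$$\mathbb P\{|Z_n(f)|>x,\ V_n(f)\le V\}\le2e^{-x^2/(2V)}.\tag{A.6}$$

Fix a small $\epsilon'>0$ and let $x\ge1$. On $\{W_n\le w\}$, (A.1) gives $V_n(e_m)\le Cm^{3/5}$. For a sufficiently large fixed $M$, it follows that

$$\mathbb P\{W_n\le w,\ |Z_n(e_m)|>xm^{1/3}\text{ for some }m>M\}\le\sum_{m>M}2e^{-cx^2m^{1/15}}\le e^{-x^2}.$$

On the rest of $\{W_n\le w\}$, the terms $m>M$ in (A.2) contribute at most $Cx\sum_{m>M}m^{-25/24}\le\epsilon'x$ to $Z_n$, if $M$ is large enough.

The terms $m\le M$ form a polynomial of degree at most $M$, with no constant term and norm at most $1+\epsilon'$. Take a finite $\epsilon'$-net of the unit sphere of such polynomials. The supremum of $|Z_n|$ over the sphere is at most $(1-\epsilon')^{-1}$ times its maximum over the net. For small $w$, (A.1) gives $V_n\le1+\epsilon'$ at every point of the net. By (A.6),

$$\mathbb P\Big\{W_n\le w,\ \xi_n>\Big(\epsilon'+\frac{1+\epsilon'}{1-\epsilon'}\Big)x\Big\}\le C_{\epsilon'}\,e^{-x^2/(2+2\epsilon')}.\tag{A.7}$$

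On $\{W_n\le w\}$, minimizing the lower bound in (A.5) over $h$ gives

$$T_n\ge-(1+\epsilon')^2\xi_n^2/(1-\epsilon')\qquad(h\le h_0).$$

For $h>h_0$, (A.4) and $\xi_n^2\le Cw^2n$ give $T_n\ge0$, after $w$ is reduced if necessary. Finally, Step 1 shows that $\mathbb P(W_n>w)$ decays faster than every power of $n$. Since $t_n\to\infty$ and $t_n=O(\log n)$, part (d) follows from (A.7) with $\epsilon'$ sufficiently small. $\square$
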